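# Sharp Bounds on the Size of Uniform Constant Rank Reformulations of Linear Systems in Continuous-Time Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
In continuous-time programming, the constant rank condition comes with a lower bound on determinants that is uniform in time. We ask how many inequalities are needed to reformulate $m$ homogeneous linear inequalities of full column rank so that both requirements hold for every subfamily of active inequalities. Any number of auxiliary variables and nonlinear equations may be used, provided that the auxiliary variables need to move by at most a fixed multiple of the original ones. For polynomial coefficients of degree $D$ in time, $1\le D\le 2^{\lfloor m/4\rfloor}$, the worst-case number is of order $m^2D$. For bounded measurable coefficients it is exactly $F_{m+3}-2$, where $F_j$ are the Fibonacci numbers. If the determinant bound is dropped, $m$ inequalities suffice to obtain essentially bounded multipliers.

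**Keywords** Continuous-time programming · Constraint qualifications · Constant rank condition · Extended formulations · Lower bounds

**Mathematics Subject Classification (2020)** 90C30 · 90C46 · 52B05

## 1 Introduction

Continuous-time programming grew out of the multistage production models of Bellman [3]. Optimality conditions of Karush-Kuhn-Tucker (KKT) type were studied, among others, by Reiland [20] and Zalmai [25]. Monte and de Oliveira later carried the full rank, Mangasarian-Fromovitz and constant rank conditions over to this setting in [14], [15] and [16], respectively. A constant rank condition for optimal control can be found in Andreani et al. [2]. Recently, Monte et al. [13] obtained asymptotic KKT conditions, and Moreira et al. [17] identified the weakest constraint qualification under which these imply the KKT conditions.

The main theorem of [16] rests on two hypotheses. The Jacobian obtained after adding squared slack variables must have constant rank, and a basis of its rows must have a Gram determinant bounded away from zero, uniformly in time. Remark 5 of [16] proposes imposing constant rank directly on the active gradients. A determinant bound for the whole active family is then insufficient (Example 1). Imposing both hypotheses on every subfamily of active inequalities, in the manner of Janin [9], does give a constraint qualification, which is weaker than that of [16] (Proposition 1). We call it the uniform constant rank condition (UCR).

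These hypotheses depend on how the feasible set is described. In Example 1 of [16], the choice of one redundant equation decides whether the determinant bound holds. To measure the reach of such a theorem, one should therefore allow the constraints to be rewritten first, possibly in more variables.

In this paper, the cost of rewriting is determined for systems $A(t)z(t)\ge0$ of $m$ inequalities, where $A(t)$ has full column rank. A reformulation may be nonlinear, and only its inequalities are counted. It is called bounded if its auxiliary variables need to move by at most a fixed multiple of $\|z\|$ (Definition 2). The results are the following.

- If $A$ is a polynomial of degree at most $D\ge1$, there is a bounded reformulation satisfying (UCR) with at most $m(mD+1)$ inequalities. Whenever $m>2\lceil\log_2D\rceil$, some such systems need at least $\frac18(m-2\lceil\log_2D\rceil)^2D$ (Theorems 3 and 4).
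- If $A$ is only bounded and measurable, the worst-case number is exactly $F_{m+3}-2$. This many inequalities suffice even for the full rank condition (Theorem 6). Thus, in the worst case, neither the condition of [16] nor (UCR) saves a single inequality over full rank.
- An exponential lower bound persists for reformulations that are not bounded (Theorem 5).

The determinant bound is responsible for this cost. Without it, a bounded linear reformulation with $m$ inequalities and essentially bounded multipliers always exists (Proposition 2).

Lower bounds for linear reformulations go back to Yannakakis [24]; see Fawzi et al. [6] for a survey, and Levin et al. [10] for the effect of smooth reformulations on stationary points. Bounds on extension complexity cannot exceed $m$ here, since each of our cones has at most $m$ facets. We use the factorization idea of [24] and the fooling set argument (see Fiorini et al. [7]), with orders of magnitude in place of zero patterns.

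The determinant bound is closely related to the condition measures of Vavasis and Ye [23] and of Dadush et al. [5], who study their improvement by diagonal scaling. The use of powers of a parameter to create exponentially many orders of magnitude is borrowed from the work of Allamigeon et al. [1] on central paths. We are not aware of earlier lower bounds on the size of reformulations subject to a uniform determinant bound.

Section 2 contains the definitions and the quoted results, and Section 3 contains four lemmas. Polynomial coefficients are treated in Section 4 and measurable coefficients in Section 5.

## 2 Preliminaries

Consider the problem

$$
\begin{aligned}
&\text{maximize}&&\int_0^1\phi(x(t),t)\,dt\\
&\text{subject to}&&h(x(t),t)=0,\quad g(x(t),t)\ge0\ \text{ a.e. }t\in[0,1],\\
&&&x\in L^\infty([0,1];\mathbb R^N),
\end{aligned}\tag{CTP}
$$

where $g$ has $M$ components and $h$ has finitely many. Transposes are marked by a prime, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Local optimality refers to the norm of $L^\infty$. A *row basis* of a matrix is a submatrix $\Upsilon$ formed by a maximal set of linearly independent rows. Its Gram determinant is $\det(\Upsilon\Upsilon')$, taken to be $1$ if there are no rows.

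Given a feasible $\bar x$, put $I_a(t)=\{j:g_j(\bar x(t),t)=0\}$. In the following hypotheses, $B(t)$ is the closed ball about $\bar x(t)$ of some fixed radius $\varepsilon>0$.

**(A1)** $\phi$ is measurable in $t$ and continuously differentiable in $x$ on $B(t)$ for a.e. $t$. The function $\phi(\bar x(\cdot),\cdot)$ is integrable, and $\nabla\phi(\bar x(\cdot),\cdot)$ is essentially bounded.

**(A2)** $h$ and $g$ are measurable in $t$ and continuously differentiable in $x$ on $B(t)$ for a.e. $t$. There is $K_0\ge1$ with $\|\nabla(h,g)(\bar x(t),t)\|\le K_0$ a.e.

*Multipliers* are functions $u,v$ such that $\nabla\phi+\nabla h'u+\nabla g'v=0$, $v\ge0$ and $v'g=0$ at $(\bar x(t),t)$ for a.e. $t$. For $S\subset I_a(t)$, let $J_S(x,t)$ be the Jacobian of $(h,(g_j)_{j\in S})$ with respect to $x$.

**Definition 1** The *uniform constant rank condition* (UCR) holds at $\bar x$ if there is $C>0$ such that, for a.e. $t$ and every $S\subset I_a(t)$:

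(i) $J_S(\cdot,t)$ has constant rank in a neighborhood of $\bar x(t)$;

(ii) $J_S(\bar x(t),t)$ has a row basis with Gram determinant at least $C$.

The neighborhood and the basis may depend on $t$ and $S$.

Under (A2), the basis in (ii) has at most $N$ singular values. Each is at most $K_0$, and their product is at least $\sqrt C$. Hence, with $c_0=\sqrt C K_0^{-N}$,

$$
\|J_S(\bar x(t),t)\xi\|\ge c_0\|\xi\|\quad\text{whenever }\xi\perp\ker J_S(\bar x(t),t).\tag{1}
$$

We use the measurable selection theorem [4, Theorem III.22]: a multifunction from $[0,1]$ to a Euclidean space with nonempty values and a Lebesgue-Borel measurable graph has a measurable selection. Two further results are needed.

**Theorem 1** (Janin [9]; Minchenko and Stakhovski [12]) *Let $h(\cdot,t)$ and $g(\cdot,t)$ be continuously differentiable near $\bar x(t)$, and let (i) hold for all $S\subset I_a(t)$. Then the tangent cone to $\{x:h(x,t)=0,\ g(x,t)\ge0\}$ at $\bar x(t)$ equals*

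$$
\mathcal C(t)=\{\xi:\nabla h(\bar x(t),t)\xi=0,\ \nabla g_j(\bar x(t),t)'\xi\ge0,\ j\in I_a(t)\}.
$$

A proper subset $G$ of $\{1,\dots,m\}$ is a *Gale set* if an even number of its elements lie between any two indices outside $G$. Let $f(m,d)$ be the number of Gale sets with $d$ elements. For $2\le d<m$, this is the number of facets of the cyclic $d$-polytope with $m$ vertices [8].

**Theorem 2** (Upper Bound Theorem; McMullen [11]) *For $0\le d<m$, a pointed cone in $\mathbb R^{d+1}$ defined by $m$ homogeneous linear inequalities has at most $f(m,d)$ extreme rays.*

This is the dual form of the theorem, applied to a bounded cross-section of the cone. A cross-section of dimension less than $d$ is covered by relaxing its inequalities slightly and passing to the limit.

For $1\le n\le m$, set

$$
\Gamma(m,n)=\sum_{d=0}^{n-1}f(m,d).
$$

The complements of Gale sets are the nonempty sets whose consecutive elements have odd differences. If $N_j$ of them have largest element $j$, then $N_j=1+N_{j-1}+N_{j-3}+\cdots$. Thus $N_1=1$, $N_2=2$ and $N_j=N_{j-1}+N_{j-2}$. With $F_1=F_2=1$, summation gives

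$$
\Gamma(m,n)\le\Gamma(m,m)=F_{m+3}-2.\tag{2}
$$

To compare (UCR) with [16], let

$$
\mathcal M(x,w,t)=\begin{bmatrix}\nabla h(x,t)&0\\ \nabla g(x,t)&\operatorname{diag}\{-2w_j\}\end{bmatrix},\qquad \bar w_j(t)=\sqrt{g_j(\bar x(t),t)}.
$$

Theorem 3 of [16] assumes, in particular, that $g(\bar x(\cdot),\cdot)$ is essentially bounded and that, for a.e. $t$, the matrix $\mathcal M(\cdot,\cdot,t)$ has constant rank near $(\bar x(t),\bar w(t))$ and has at that point a row basis with Gram determinant at least a fixed $C>0$. We call these requirements the *slack constant rank condition* (SCR). The *full rank condition* is the case in which the basis contains all rows.

The next proposition is routine. It is included to justify Definition 1.

**Proposition 1** *Assume (A2).*

*(a) (SCR) implies (UCR).*

*(b) If $\bar x$ is a local optimal solution at which (A1) and (UCR) hold, then there are multipliers in $L^\infty$.*

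*Proof* (a) When all $w_j\ne0$, the rank of $\mathcal M$ is $\operatorname{rank}\nabla h+M$. Such $w$ exist arbitrarily near $\bar w(t)$. So $\nabla h(\cdot,t)$ has a constant rank $r_0$ near $\bar x(t)$, and the basis in (SCR) consists of $r_0$ equality rows and all $M$ inequality rows.

Deleting the inequality rows outside $S$ leaves a row basis of $J_S$, padded with zeros. The rows have norms at most some $K_1\ge1$ independent of $t$, and each deletion divides the Gram determinant by at most $K_1^2$. This gives (ii). The rank of $J_S$ is at most $r_0+|S|$ near $\bar x(t)$ and equals this number at $\bar x(t)$, which gives (i).

(b) For a.e. $t$, the point $\bar x(t)$ is a local maximizer of $\phi(\cdot,t)$ subject to the constraints at time $t$. Otherwise, a measurable selection of better nearby points on a set of positive measure would contradict local optimality. By Theorem 1 and Farkas' lemma, multipliers exist at such $t$.

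Choose them so that the support $S$ of $v$ is minimal. Then the $\nabla g_j$, $j\in S$, are linearly independent modulo the rows of $\nabla h$. All solutions of $J_S'(u,v_S)=-\nabla\phi$ therefore share the same $v_S$. By (1), one of them has norm at most $\|\nabla\phi\|/c_0$. A measurable selection completes the proof. □

**Example 1** Requiring (ii) only for $S=I_a(t)$ is not enough. The system

$$
x_1+tx_2\ge0,\qquad -x_1+tx_2\ge0,\qquad -x_2\ge0
$$

has the single solution $0$ for $t>0$, and its first and third rows have Gram determinant $1$. For $\phi=-x_2$, all multipliers satisfy $v_1=v_2=(1+v_3)/(2t)$, so none is integrable.

The systems to be reformulated are

$$
A(t)z(t)\ge0\ \text{ a.e. }t\in[0,1],\qquad z\in L^\infty([0,1];\mathbb R^n),\tag{LS}
$$

where $A\in L^\infty([0,1];\mathbb R^{m\times n})$ has rank $n$ almost everywhere. The rows of $A(t)$ are written $a_i(t)'$. The cone $K(t)=\{z:A(t)z\ge0\}$ is pointed for a.e. $t$.

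**Definition 2** A *reformulation* of (LS) is a constraint system $(h,g)$ in variables $x=(z,y)$, with a feasible solution $\bar x=(0,\bar y)$ satisfying (A2), such that for a.e. $t$:

(R1) every solution $(z,y)$ of $h(\cdot,t)=0$, $g(\cdot,t)\ge0$ sufficiently near $\bar x(t)$ has $z\in K(t)$;

(R2) there is $\kappa(t)<\infty$ such that every sufficiently small $z\in K(t)$ extends to a solution $x=(z,y)$ with $\|x-\bar x(t)\|\le\kappa(t)\|z\|$.

Its *size* is the number $M$ of inequalities. It is *bounded* if $\kappa$ can be taken constant, and *linear* if $h$ and $g$ are linear in $x$ and $\bar x=0$. Constraint qualifications for a reformulation are understood to hold at $\bar x$.

**Remark 1** Some requirement like (R2) is necessary. The equations $z=\sum_jy_j^2r_j(t)$, where the $r_j(t)$ generate $K(t)$, describe $K(t)$ without inequalities. However, their KKT conditions hold at the origin for every objective in $z$, and so carry no information.

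For linear constraints, being a bounded reformulation just means that the feasible set in $L^\infty$ projects onto that of (LS). Both implications follow by measurable selection. In particular, to bound $\kappa$, select unit vectors $z(t)\in K(t)$ whose shortest extensions are nearly as long as possible.

## 3 Technical Lemmas

The first lemma shows that, on suitable generators of $K(t)$, each constraint takes at most $M$ nonzero orders of magnitude.

**Lemma 1** *Let a reformulation of (LS) of size $M$ satisfy (UCR). There is a constant $\Lambda\ge1$ with the following property. For a.e. $t$, there are finitely many $e_\nu\in K(t)$ with $\|e_\nu\|\le1$, nonempty sets $T_\nu\subset\{1,\dots,M\}$ and a nonnegative $m\times M$ matrix $V$ such that:*

*(a) for all $i$ and $\nu$,*

$$
\Lambda^{-1}\max_{j\in T_\nu}V_{ij}\le a_i(t)'e_\nu\le\Lambda\max_{j\in T_\nu}V_{ij};
$$

*(b) every $z\in K(t)$ equals $\sum_\nu\alpha_\nu e_\nu$ for some $\alpha_\nu\ge0$ with $\sum_\nu\alpha_\nu\le\Lambda\kappa(t)\|z\|$.*

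*Proof* Fix a time at which all hypotheses hold, and omit it from the notation. Write $\pi(z,y)=z$ and $\ell_j(\xi)=\nabla g_j(\bar x)'\xi$.

STEP 1: (Linearization) Theorem 1 and (R1) give $\pi\mathcal C\subset K$. Given $z\in K$, let $x_\sigma$ extend $\sigma z$ as in (R2). Any cluster point $\xi$ of $(x_\sigma-\bar x)/\sigma$ as $\sigma\downarrow0$ satisfies

$$
\xi\in\mathcal C,\qquad \pi\xi=z,\qquad\|\xi\|\le\kappa\|z\|.\tag{3}
$$

Let $L=\ker J_{I_a}$ be the lineality space of $\mathcal C$. Since $K$ is pointed, $\pi L=\{0\}$. Hence $\xi$ in (3) may be taken in the pointed cone $\mathcal C_0=\mathcal C\cap L^\perp$. Let $\xi_\nu$ be the unit vectors on the extreme rays of $\mathcal C_0$, and put

$$
e_\nu=\pi\xi_\nu,\qquad T_\nu=\{j\in I_a:\ell_j(\xi_\nu)>0\}.
$$

The set $T_\nu$ is nonempty because $\xi_\nu\notin L$.

STEP 2: (Extreme rays have no small positive slacks) Let $S=I_a\setminus T_\nu$. Extremality gives $\ker J_S=L\oplus\mathbb R\xi_\nu$. For $j\in T_\nu$ it follows that $\ker J_{S\cup\{j\}}=L$, which is orthogonal to $\xi_\nu$. By (1),

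$$
c_0\le\|J_{S\cup\{j\}}\xi_\nu\|=\ell_j(\xi_\nu)\le K_0,\qquad j\in T_\nu.\tag{4}
$$

STEP 3: (Factorization) The function $\xi\mapsto a_i'\pi\xi$ is nonnegative on $\mathcal C$. By Farkas' lemma, there are $V_{ij}\ge0$ with

$$
a_i'\pi\xi=\sum_{j\in I_a}V_{ij}\ell_j(\xi)\quad\text{for all }\xi\in\ker\nabla h(\bar x).
$$

Put $V_{ij}=0$ for $j\notin I_a$. By (4),

$$
c_0\max_{j\in T_\nu}V_{ij}\le a_i'e_\nu\le MK_0\max_{j\in T_\nu}V_{ij}.
$$

Finally, write the vector $\xi\in\mathcal C_0$ in (3) as $\sum_\nu\alpha_\nu\xi_\nu$ with $\alpha_\nu\ge0$. Then $z=\sum_\nu\alpha_\nu e_\nu$, and (4) yields

$$
c_0\sum_\nu\alpha_\nu\le\sum_{j\in I_a}\ell_j(\xi)\le MK_0\kappa\|z\|.
$$

Take $\Lambda=\max\{1,\,1/c_0,\,MK_0,\,MK_0/c_0\}$. □

A bounded function $z$ on $(0,1)$ with $z(t)\in K(t)$ will be called *indecomposable* if, for every $\beta\ge1$, there is $\gamma\ge1$ such that the following holds for all sufficiently small $t$. In each finite representation

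$$
z(t)=\sum_\nu\alpha_\nu e_\nu,\qquad e_\nu\in K(t),\quad\|e_\nu\|\le1,\quad\alpha_\nu>0,\quad\sum_\nu\alpha_\nu\le\beta,\tag{5}
$$

some $e_\nu$ satisfies $\gamma^{-1}A(t)z(t)\le A(t)e_\nu\le\gamma A(t)z(t)$.

A bounded function with $\|z(t)\|\ge1$ that spans an extreme ray of $K(t)$ for each $t$ is indecomposable. Indeed, (5) then gives $e_\nu=\theta_\nu z(t)$ with $0\le\theta_\nu\le1$ and $\sum_\nu\alpha_\nu\theta_\nu=1$. So some $\theta_\nu\ge1/\beta$.

**Lemma 2** *Let $z^1,\dots,z^R$ be indecomposable, and let $i_1,\dots,i_R$ be indices with $a_{i_\mu}(t)'z^\mu(t)>0$ for small $t$. Suppose that, whenever $\mu\ne\rho$, at least one of the ratios*

$$
\frac{a_{i_\mu}(t)'z^\rho(t)}{a_{i_\mu}(t)'z^\mu(t)},\qquad
\frac{a_{i_\rho}(t)'z^\mu(t)}{a_{i_\rho}(t)'z^\rho(t)}\tag{6}
$$

*tends to zero as $t\downarrow0$. Then every bounded reformulation satisfying (UCR) has size at least $R$.*

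*Proof* By Lemma 1(b), each $z^\mu(t)$ has, for a.e. $t$, a representation (5) by the vectors of that lemma, with $\beta$ independent of $t$. Apply indecomposability and Lemma 1(a). There is a constant $\Theta$ such that, for a.e. small $t$, one can find nonempty sets $T^\mu\subset\{1,\dots,M\}$ with

$$
\Theta^{-1}\max_{j\in T^\mu}V_{ij}\le a_i'z^\mu\le\Theta\max_{j\in T^\mu}V_{ij}\quad\text{for all }i,\mu.
$$

Let $j_\mu\in T^\mu$ attain the maximum for $i=i_\mu$. If $j_\mu=j_\rho$ with $\mu\ne\rho$, then

$$
a_{i_\mu}'z^\rho\ge\Theta^{-1}V_{i_\mu j_\mu}\ge\Theta^{-2}a_{i_\mu}'z^\mu,
$$

and the same holds with $\mu$ and $\rho$ exchanged. Both ratios in (6) are then at least $\Theta^{-2}$, which is impossible for small $t$. Hence $j_1,\dots,j_R$ are distinct. □

The other two lemmas are used to show that the lower bounds are sharp. The first is a classical property of the Bernstein basis; see Powers and Reznick [19] for related results.

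**Lemma 3** *Fix $t_0\in\mathbb R$ and an integer $d\ge0$. For $\eta\ne0$, define linear functionals $b_l$ on polynomials $q$ of degree at most $d$ by*

$$
q(t_0+\eta s)=\sum_{l=0}^db_l(q)\,s^l(1-s)^{d-l}.
$$

*If all $b_l(q)\ge0$, then $q\ge0$ between $t_0$ and $t_0+\eta$. Conversely, if $q\ge0$ on a right (left) neighborhood of $t_0$, then all $b_l(q)\ge0$ for every sufficiently small positive (negative) $\eta$.*

*Proof* The first assertion is immediate. For the second, let $q\ne0$ and write $q(t_0+s)=\sum_jq_js^j$. Expanding $s^j=s^j(s+(1-s))^{d-j}$ gives

$$
b_l(q)=\sum_{j\le l}\binom{d-j}{l-j}q_j\eta^j.
$$

Let $q_k$ be the first nonzero coefficient. Then $b_l(q)=0$ for $l<k$. For $l\ge k$ and small $\eta$, the number $b_l(q)$ has the sign of $q_k\eta^k$, which is positive. □

The counting step in the next lemma follows the use of random directions to bound angle sums, as in Perles and Shephard [18].

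**Lemma 4** *For every $m$ there is $\kappa_m$ with the following property. If $A$ is an $m\times n$ matrix of rank $n$, then $K=\{z:Az\ge0\}$ contains a set of at most $\Gamma(m,n)$ unit vectors such that every $z\in K$ is a nonnegative combination of them with coefficient sum at most $\kappa_m\|z\|$.*

*Proof* Choose $\delta\in(0,1)$ so that, for each $k\le m$, a uniformly distributed unit vector $u\in\mathbb R^k$ has $|u_1|\le\delta$ with probability less than $2^{-m}$. Call a nonzero face $F$ of $K$ *wide* if some unit vector $b_F\in\operatorname{span}F$ satisfies

$$
\{z\in\operatorname{span}F:b_F'z\ge\delta\|z\|\}\subset F\subset\{z:b_F'z\ge0\}.
$$

Then $b_F\in F$. We take one such vector for each wide face.

STEP 1: (Generation) Put $\lambda=1+2/\delta$. We show by induction on $k$ that every $z$ in a $k$-dimensional face $F$ has a representation with coefficient sum at most $\lambda^k\|z\|$. The case $k=0$ is trivial.

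If $F$ is wide, take the largest $\sigma\ge0$ with $z-\sigma b_F\in F$. Then $\sigma\le b_F'z\le\|z\|$. The vector $z-\sigma b_F$ lies in a proper face of $F$ and has norm at most $\|z\|$. The coefficient sum is thus at most $(1+\lambda^{k-1})\|z\|\le\lambda^k\|z\|$.

Suppose $F$ is not wide. Let $F^*$ be its dual cone within $\operatorname{span}F$, and take a unit vector $b\in F^*$. There is a unit vector $\tilde b\in F^*$ with $\|b-\tilde b\|>\delta$, since otherwise $F=F^{**}$ would be wide with $b_F=b$. The unit vector $u=(b-\tilde b)/\|b-\tilde b\|$ satisfies $b'u>\delta/2$ and $\tilde b'u<-\delta/2$. Consequently $z+\sigma u\in F$ implies $|\sigma|\le2\|z\|/\delta$. So $z$ is a convex combination of two points in proper faces of $F$, each of norm at most $\lambda\|z\|$. This completes the induction, and $\kappa_m=\lambda^m$ will do.

STEP 2: (Counting) Fix $1\le k\le n$, and let $U$ be a $(k-1)\times n$ matrix with independent standard Gaussian entries. For a wide face $F$ of dimension $k$, the space $\ker U\cap\operatorname{span}F$ is almost surely a line, uniformly distributed in $\operatorname{span}F$. There are at most $2^m$ faces. Hence, for some $U$ of rank $k-1$, each of these lines has a unit direction $u_F$ with $b_F'u_F>\delta$.

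Then $F\cap\ker U$ is a ray through the relative interior of $F$. These rays are distinct, and they are faces of $K\cap\ker U$. Since $\dim\ker U=n-k+1$, Theorem 2 bounds their number by $f(m,n-k)$. Summing over $k$ gives $\Gamma(m,n)$. □

## 4 Reformulations of Problems with Polynomial Coefficients

The lower bounds in this section come from a multistage process with losses.

**Example 2** Let $r\ge0$ and $k\ge1$, and let $p_1,\dots,p_r$ be positive integers. Take the variables $z=(\zeta_0,\dots,\zeta_{r-1},\omega_1,\dots,\omega_k)$, and abbreviate $\zeta_r=\omega_1+\dots+\omega_k$. Consider

$$
t^{p_l}\zeta_{l-1}\le\zeta_l\le\zeta_{l-1}\quad(1\le l\le r),\qquad \omega_i\ge0\quad(1\le i\le k).\tag{7}
$$

Stage $l$ passes on a fraction between $t^{p_l}$ and $1$ of its input, and the final product is divided among $k$ outlets. There are $2r+k$ inequalities. Their matrix has full column rank for $0<t<1$.

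For $S\subset\{1,\dots,r\}$ and $1\le i\le k$, define $z^{S,i}(t)$ as follows. Put $\zeta_0=1$. Put $\zeta_l=t^{p_l}\zeta_{l-1}$ for $l\in S$, and $\zeta_l=\zeta_{l-1}$ otherwise. Set all outlets except $\omega_i$ equal to zero, so that

$$
\omega_i=t^{\sum_{l\in S}p_l}.
$$

The constraints that are tight at this vector determine it up to a factor, so it spans an extreme ray. Its norm lies between $1$ and $\sqrt{r+k}$. Hence $z^{S,i}$ is indecomposable.

**Theorem 3** *Let $D\ge1$ and $m>2\lceil\log_2D\rceil$ be integers. There is a system (LS) with $m$ inequalities and polynomial coefficients of degree at most $D$ for which every bounded reformulation satisfying (UCR) has size at least*

$$
\tfrac18\big(m-2\lceil\log_2D\rceil\big)^2D.
$$

*Proof* In Example 2, take $p_l=\min\{2^{l-1},D\}$ and put $\Delta=p_1+\dots+p_r$. Since $p_l\le1+p_1+\dots+p_{l-1}$, every integer $\sigma\in[0,\Delta]$ equals $\sum_{l\in S_\sigma}p_l$ for some set $S_\sigma$.

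Pair the function $z^{S_\sigma,i}$ with the constraint $\omega_i\ge0$. For two pairs with different outlets, both ratios in (6) vanish. For the same outlet and $\sigma\ne\tau$, the ratios are $t^{\tau-\sigma}$ and $t^{\sigma-\tau}$, and one of them tends to zero. Lemma 2 gives

$$
M\ge k(\Delta+1).
$$

It remains to choose $r$ and $k$. Let $\lambda=\lceil\log_2D\rceil$ and $m_0=m-2\lambda\ge1$. Let $j\ge1$ be an integer nearest to $(m_0+2)/4$. Set $r=\lambda+j-1$ and $k=m-2r=m_0+2-2j$. Then

$$
kj=\frac{(m_0+2)^2}{8}-2\Big(j-\frac{m_0+2}{4}\Big)^2\ge\frac{(m_0+2)^2}{8}-\frac12>\frac{m_0^2}{8}.
$$

In particular, $k\ge1$. Since $\Delta+1=2^\lambda+(j-1)D\ge jD$, the result follows. □

The next theorem matches this bound. Its idea is to replace the vector $z$ by a polynomial curve through it and to certify that the whole curve is feasible on an interval. The certificate does not depend on time.

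**Theorem 4** *If the entries of $A$ in (LS) are polynomials of degree at most $D$, then (LS) has a bounded linear reformulation of size $m(nD+1)$ satisfying (UCR). Its inequalities are piecewise constant in time.*

*Proof* STEP 1: (Polynomial generators) For each choice of $n-1$ rows from $A(s)$ and the identity matrix $I_n$, form the vector of signed maximal minors, which is orthogonal to the chosen rows. Let $\mathcal Z$ consist of those vectors that are not identically zero, together with their negatives. For $n=1$, take $\mathcal Z=\{1,-1\}$. This is a finite set of vector polynomials of degree at most $(n-1)D$.

We use a conformal decomposition, as in Rockafellar [21]. Given $z\in K(t)$, choose a closed orthant $O$ containing $z$, and write $z$ as a sum of vectors on extreme rays of $K(t)\cap O$. Each such ray is annihilated by $n-1$ independent rows of $A(t)$ and $I_n$, so it is generated by some $Z(t)$ with $Z\in\mathcal Z$. The norm $\|\cdot\|_1$ is additive on $O$. Therefore

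$$
z=\sum_Z\alpha_ZZ(t),\qquad\alpha_Z\ge0,\qquad\sum_Z\alpha_Z\|Z(t)\|_1=\|z\|_1,\tag{8}
$$

where only $Z$ with $Z(t)\in K(t)$ occur.

STEP 2: (One side of a point) Fix $t_0\in[0,1]$. Divide each $Z$ by the largest power of $s-t_0$ that divides all its components, obtaining $\hat Z$ with $\hat Z(t_0)\ne0$. For $t>t_0$ this is a positive rescaling, so (8) also holds with the $\hat Z$.

Each $a_i'\hat Z$ has degree at most $nD$. Apply Lemma 3 with $d=nD$, and choose $\eta>0$ so small that, on $I=(t_0,t_0+\eta)$:

- all $\|\hat Z(t)\|_1$ are bounded below by some $c>0$;
- each polynomial $a_i'\hat Z$ is identically zero or has no zero;
- each $a_i'\hat Z$ that is nonnegative on $I$ has $b_l(a_i'\hat Z)\ge0$ for all $l$.

For $y=(y_0,\dots,y_{(n-1)D})$ with $y_j\in\mathbb R^n$, put $P_y(s)=\sum_js^jy_j$. For $t\in I$, consider

$$
z-P_y(t)=0,\qquad b_l(a_i'P_y)\ge0\quad(1\le i\le m,\ 0\le l\le nD).\tag{9}
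$$

The inequalities involve neither $z$ nor $t$. By Lemma 3, (9) implies $z\in K(t)$.

Conversely, let $t\in I$ and $z\in K(t)$. Each $\hat Z$ occurring in (8) satisfies $A\hat Z\ge0$ at $t$, hence on all of $I$. Its coefficient vector therefore satisfies the inequalities in (9). So $P_y=\sum_Z\alpha_Z\hat Z$ gives a solution of (9). Since $\sum_Z\alpha_Z\le\|z\|_1/c$, we have $\|(z,y)\|\le\kappa\|z\|$ with $\kappa$ independent of $t\in I$.

The same construction works to the left of $t_0$, using powers of $t_0-s$ and $\eta<0$.

STEP 3: (Gluing) The two intervals and the point $t_0$ form a neighborhood of $t_0$. By compactness, $[0,1]$ splits, up to a finite set, into finitely many intervals on each of which one system (9) is valid. Together these systems define a bounded linear reformulation of size $m(nD+1)$.

Condition (i) of (UCR) holds by linearity. Moreover,

$$
J_S=\begin{bmatrix}I_n&*\\0&B_S\end{bmatrix},
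$$

where $B_S$ ranges over a finite set of matrices. The first $n$ rows, together with a row basis $\hat B$ of $B_S$, give a row basis $\Upsilon$ of $J_S$. In the Cauchy-Binet formula, keep only the minors that contain the first $n$ columns. This gives $\det(\Upsilon\Upsilon')\ge\det(\hat B\hat B')>0$. Only finitely many $\hat B$ occur, so (ii) holds. □

Since $n\le m$, Theorems 3 and 4 place the worst-case size between $m^2D/32$ and $2m^2D$ whenever $1\le D\le2^{\lfloor m/4\rfloor}$.

**Remark 2** Theorem 4 is false with (SCR) in place of (UCR), even for $D=0$. By the proof of Proposition 1(a), (SCR) makes the active inequality gradients linearly independent modulo the equality gradients. The cone $\mathcal C_0$ in Lemma 1 then has at most $M$ extreme rays, and so does its image $K(t)$. A constant system can have $f(m,n-1)$ extreme rays, which is exponential in $m$ for $n=\lceil m/2\rceil$. For data of low degree, (UCR) is thus exponentially more economical than the hypothesis of [16].

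We next allow $\kappa(t)$ in (R2) to grow arbitrarily.

**Theorem 5** *For all $k,r\ge1$, there is a system (LS) with $m=2kr$ inequalities and polynomial coefficients of degree $D=2^{r-1}$ for which every reformulation satisfying (UCR), bounded or not, has size*

$$
M\ge2^{kr/(k+1)}.
$$

*In particular, $M\ge2^{m/4}$ when $k=1$, and $M>D$ when $k=r$.*

*Proof* Take $k$ processes with a common input $\zeta_{i,0}=\zeta_0$:

$$
t^{2^{l-1}}\zeta_{i,l-1}\le\zeta_{i,l}\le\zeta_{i,l-1},\qquad1\le i\le k,\quad1\le l\le r.\tag{10}
$$

For $0<t<1$, the matrix has full column rank, and $\zeta_0,\zeta_{1,r},\dots,\zeta_{k,r}$ are nonnegative on $K(t)$. Appending these functions as rows does not change $K(t)$, so Lemma 1(a) applies to them. Label the corresponding rows of $V$ by $0,1,\dots,k$, and fix a time $0<t<\Lambda^{-4}$ at which the lemma holds.

As in Example 2, each $\sigma\in\{0,\dots,2^r-1\}^k$ gives an extreme ray on which $\zeta_{i,r}/\zeta_0=t^{\sigma_i}$. By Lemma 1(b), some $e_\nu$ generates this ray. By Lemma 1(a), there are $j_0,\dots,j_k\in\{1,\dots,M\}$ with

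$$
\Lambda^{-2}\frac{V_{ij_i}}{V_{0j_0}}\le t^{\sigma_i}\le\Lambda^2\frac{V_{ij_i}}{V_{0j_0}},\qquad1\le i\le k.
$$

Since $t<\Lambda^{-4}$, the tuple $(j_0,\dots,j_k)$ determines $\sigma$. Hence $M^{k+1}\ge2^{kr}$. □

**Remark 3** The same count gives a statement about ordinary linear programming. Fix $t\in(0,1)$, and suppose that the cone (10) is a linear image of $W\cap\mathbb R^M_+$, where $W$ is a subspace. Let $\chi$ be the largest ratio of two nonzero entries on an extreme ray of $W\cap\mathbb R^M_+$. This is at most the circuit imbalance of $W$ in the sense of [5]. The last display holds with $M\chi$ in place of $\Lambda^2$. Hence

$$
M<2^{kr/(k+1)}\quad\Longrightarrow\quad\chi\ge\frac1{M\sqrt t}.
$$

So extended formulations of subexponential size cannot, in general, reduce the circuit imbalance to a function of $m$ alone.

## 5 Reformulations of Problems with Measurable Coefficients

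Without a bound on the degree, the worst-case size can be found exactly.

**Theorem 6** *Let $1\le n\le m$.*

*(a) Every system (LS) has a bounded linear reformulation of size $\Gamma(m,n)$ that satisfies the full rank condition, and hence (SCR) and (UCR).*

*(b) For the system*

$$
z_0+z_1s_i+\dots+z_{n-1}s_i^{\,n-1}\ge0,\qquad s_i=t^{2^{m-i}},\quad i=1,\dots,m,\tag{11}
$$

*every bounded reformulation satisfying (UCR) has size at least $\Gamma(m,n)$.*

*Consequently, for each of the three conditions, the worst-case size of a bounded reformulation of a system (LS) with $m$ inequalities is $F_{m+3}-2$.*

*Proof* STEP 1: (The upper bound) Arrange the vectors of Lemma 4 as the columns of an $n\times\Gamma(m,n)$ matrix $R$, adding zero columns if necessary. Consider all pairs $(A,R)$ such that the columns of $R$ lie in $K$, have norm at most $1$, and generate $K$ with the coefficient bound of that lemma. By the Tarski-Seidenberg theorem, these pairs form a semialgebraic set, hence a Borel set. So $R(t)$ can be selected measurably. The system

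$$
z-R(t)y=0,\qquad y\ge0
$$

is a bounded linear reformulation, with $\kappa=1+\kappa_m$. Its matrix

$$
\mathcal M=\begin{bmatrix}I&-R(t)&0\\0&I&\operatorname{diag}\{-2w_j\}\end{bmatrix}
$$

has a maximal minor equal to $1$. Hence $\det(\mathcal M\mathcal M')\ge1$ everywhere, which proves (a).

STEP 2: (Test vectors) Identify $z$ with the polynomial $z_0+z_1s+\dots+z_{n-1}s^{n-1}$. For $0<t<1$ we have $0<s_1<\dots<s_m=t$. Thus (11) has rank $n$, and $K(t)$ consists of the polynomials that are nonnegative at these nodes.

For each of the $\Gamma(m,n)$ Gale sets $G$ with $|G|<n$, put

$$
q_G(s)=\pm\prod_{j\in G}(s-s_j).
$$

By the definition of a Gale set, the sign can be chosen so that $q_G(s_i)>0$ for all $i\notin G$. Then $q_G\in K(t)$ and $\|q_G\|\le2^n$.

STEP 3: (Indecomposability) Let $q_G=\sum_\nu\alpha_\nu e_\nu$ be a representation (5). Each $e_\nu$ vanishes at the nodes indexed by $G$, so $e_\nu=q_G\psi_\nu$ for a polynomial $\psi_\nu$. Exact division by $s-a$, where $|a|\le1$, multiplies the sum of the absolute values of the coefficients by at most $n$. Hence $\|\psi_\nu\|_1\le n^n$.

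Since $\sum_\nu\alpha_\nu\psi_\nu=1$, some $\nu$ has $\psi_\nu(0)\ge1/\beta$. Also $|\psi_\nu(s_i)-\psi_\nu(0)|\le n^nt$ for every $i$. For $t<1/(2\beta n^n)$, it follows that

$$
\frac1{2\beta}\,q_G(s_i)\le e_\nu(s_i)\le n^nq_G(s_i),\qquad i=1,\dots,m.
$$

Thus $q_G$ is indecomposable.

STEP 4: (Separation) Pair $q_G$ with the least index $i_G$ outside $G$. Let $G\ne H$, with $i_G\le i_H$.

If $i_G<i_H$, then $i_G\in H$, so $q_H(s_{i_G})=0$ and one ratio in (6) vanishes.

If $i_G=i_H=i$, both sets contain $1,\dots,i-1$ and omit $i$. Since $s_i/s_j\to0$ for $j>i$,

$$
\frac{q_H(s_i)}{q_G(s_i)}
=\frac{\prod_{j\in H,\,j>i}(s_j-s_i)}{\prod_{j\in G,\,j>i}(s_j-s_i)}
=(1+o(1))\,t^{p(H)-p(G)},
\qquad p(G)=\sum_{j\in G}2^{m-j}.
$$

Binary expansions are unique, so $p(G)\ne p(H)$. Hence this ratio or its reciprocal tends to zero.

Lemma 2 now gives (b). The last assertion follows from (2). □

Finally, we show that the existence of bounded multipliers does not by itself force a large size. The normalization used is the one familiar from nonnegative factorizations; see Rothvoß [22].

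**Proposition 2** *Every system (LS) has a bounded linear reformulation of size $m$ with the following property. If $\bar z$ is a local maximizer of $\int_0^1\phi(z(t),t)\,dt$ subject to (LS), and (A1) holds at $\bar z$, then the extension of $\bar z$ to the reformulation has multipliers in $L^\infty$.*

*Proof* Fix $t$, and let $\mu_i=\max\{a_i'z:z\in K,\ \|z\|\le1\}$. Let $\hat A$ have rows $a_i'/\mu_i$ when $\mu_i>0$, and zero rows otherwise. Let $\Pi$ be the orthogonal projector onto $W^\perp$, where

$$
W=\{(z,\hat Az):z\in\operatorname{span}K\}.
$$

These objects depend semialgebraically on $A(t)$, hence measurably on $t$. Consider

$$
\Pi(z,y)=0,\qquad y\ge0.
$$

A row $a_i'$ with $\mu_i=0$ vanishes on $\operatorname{span}K$. The solutions are therefore exactly the pairs $(z,\hat Az)$ with $z\in K$, and they satisfy $\|\hat Az\|\le\sqrt m\|z\|$. This is a bounded linear reformulation.

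Put $c=\nabla\phi(\bar z(t),t)$. As in Proposition 1(b), $\bar z(t)$ is a local maximizer on the convex cone $K(t)$ for a.e. $t$. Thus $c'z\le0$ on $K$ and $c'\bar z(t)=0$. By Farkas' lemma, there is $v\ge0$, with $v_i=0$ when $\mu_i=0$, such that

$$
c'z+v'\hat Az=0\quad\text{for all }z\in\operatorname{span}K.
$$

Evaluating at a point that attains $\mu_i>0$ gives $v_i\le\|c\|$. Evaluating at $\bar z(t)$ gives complementarity. Since $(c,v)\in W^\perp$, the vector $u=-(c,v)$ satisfies $(c,0)+\Pi u+(0,v)=0$. A measurable selection of $v$ yields multipliers in $L^\infty$. □

**Remark 4** The reformulation in Proposition 2 is linear, so it satisfies the rank requirement (i) of (UCR). For the system (11) with $n=m$, adding the determinant requirement (ii) raises the necessary size from at most $m$ to $F_{m+3}-2$.

Some questions remain open. The upper bounds have been proved only for homogeneous linear systems. When $\log D=o(m)$, the bounds of Theorems 3 and 4 differ asymptotically by a factor of at most $8$. For reformulations that need not be bounded, the worst-case size lies between $2^{m/4}$ and $F_{m+3}-2$ for even $m$, and we have not determined its exponential rate.
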